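# Linkage Disequilibrium and the Tissue Sharing Curve in Multiple Tissue eQTL Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tissue expression quantitative trait locus (eQTL) studies summarize tissue specificity by the fitted distribution of the fraction of tissues in which a gene-SNP pair is active. For the MT-eQTL model this sharing curve has been found to be U-shaped. We ask what the curve measures when the tested SNPs are imperfect proxies for a causal SNP. We determine the limit of the curve under unrestricted population maximum likelihood, for many tissues with weak effects and independent noise. Up to an explicit constant, the fitted sharing fraction is distributed as the true sharing fraction times the linkage disequilibrium (LD) coefficient. The constant is one when effect sizes are sufficiently correlated across tissues. In that case, data with no tissue specificity yield a sharing curve equal to the distribution of LD, whatever its shape. We show that the order of signal strength allowed in this result is sharp. We also show that spurious specificity persists at any fixed signal strength when effects are heterogeneous.

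## 1 Introduction

A single nucleotide polymorphism (SNP) may regulate a gene in one tissue, in several, or in all. The MT-eQTL model of Li, Shabalin, Rusyn, Wright and Nobel (2018) estimates how often each possibility occurs. It assigns to every gene-SNP pair a binary configuration of active tissues and an independent Gaussian vector of effects. Summing the fitted configuration probabilities by the number of active tissues gives what we call the *sharing curve*. In the GTEx pilot data this curve is U-shaped, which suggests that eQTL tend to be either specific to one tissue or common to all.

The model is fit to every SNP near a gene, and most of these SNPs are not causal. A SNP having correlation $r$ with the causal SNP inherits its standardized effects multiplied by $r$, and the multiplier is the same in every tissue. Thus LD creates no tissue specificity in the true effects. However, MT-eQTL has a single effect size distribution, so its only way to describe a weaker class of pairs is to switch off some tissues. It is natural to ask how much of the fitted curve is produced in this way.

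In this paper we suppose that MT-eQTL holds exactly at the causal SNP, and study its fit to all tested SNPs. Let $K$ be the number of tissues and $\sigma^2$ the variance of the effect common to them. We obtain four results:

1. If every eQTL has identical effects in all tissues, the fit reports tissue-specific eQTL for every $K\ge2$ and $\sigma>0$.
2. If $K^{-1}\lesssim\sigma^2\ll K^{-1/2}$, the fitted sharing fraction converges in law to an explicit multiple of (LD coefficient) × (true sharing fraction).
3. For identical effects, the artifact vanishes asymptotically when $\sigma^2\gg K^{-1/2}$.
4. For heterogeneous effects, it persists as $K\to\infty$ at every fixed $\sigma$.

The second is the main result. In all four, the fitted effect covariance and the $2^K$ configuration probabilities are unrestricted.

### 1.1 Related work

U-shaped sharing was reported by the GTEx Consortium (2015), and for twenty tissues by Li, Jima, Wright and Nobel (2018). The latter authors caution that non-Gaussian z-statistics may affect the fit, but do not determine the effect.

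Thresholding each tissue separately is known to exaggerate specificity through incomplete power. A related sampling effect produces bimodal occupancy curves in ecology (Papp and Izsák, 1997). Flutre et al. (2013) proposed estimating configuration probabilities by likelihood in order to avoid incomplete power. The bias studied here occurs within the likelihood approach, with no thresholding and with infinitely many pairs. The models of Flutre et al. and of Urbut et al. (2019) mix over effect scales, and our results show what can happen without such mixing. To our knowledge, the limit of the fitted sharing curve under misspecification has not previously been determined.

We use the framework of White (1982) for misspecified likelihoods, the optimality conditions for mixtures of Lindsay (1983), and sign change arguments from the theory of Chebyshev systems (Karlin and Studden, 1966). The scale $K\sigma^4\asymp1$ is the classical detection boundary of the chi-squared test (Ingster and Suslina, 2003).

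## 2 The MT-eQTL Model Under Linkage Disequilibrium

### 2.1 The Fitted Model

Products of vectors are entrywise. We write $\langle x\rangle$ for the average of $x_k$ over all tissues, and $\langle x\rangle_A$ for its average over a set $A$.

We take the mean effect to be zero, as in the GTEx analysis. We take the noise covariance to be known and equal to the identity, as when tissues have disjoint donors. The MT-eQTL model for the z-statistics of one pair is then
$$
Z=\mu+\epsilon,\qquad \mu=\Gamma\alpha,\qquad \Gamma\sim p,\quad \alpha\sim\mathcal N_K(0,\Sigma),\quad \epsilon\sim\mathcal N_K(0,I), \tag{1}
$$
where $\Gamma,\alpha,\epsilon$ are independent, $p$ is any mass function on $\{0,1\}^K$, and $\Sigma$ is any non-negative definite matrix. Denote this law by $Q$. The density of $Z$ is $f=\sum_\gamma p_\gamma f_\gamma$, where $f_\gamma$ is the centered normal density with covariance $C_\gamma=I+(\Sigma_{kl}\gamma_k\gamma_l)_{k,l}$.

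**Definition:** The *sharing fraction* is $X=\langle\Gamma\rangle$. The *sharing curve* is its distribution under $p$.

### 2.2 Distribution of the z-Statistics

Let $R\in[0,1]$ be the absolute correlation between the tested and causal SNPs, with $R=0$ if there is no causal SNP. Let $V\in[0,1]$ be the true sharing fraction. Given $(R,V)$, let $\Gamma_1^*,\dots,\Gamma_K^*$ be independent Bernoulli$(V)$. The data follow
$$
Z_k=\sigma R\,\Gamma_k^*\,(W+\kappa\xi_k)+\epsilon_k, \tag{2}
$$
where $W,\xi_k,\epsilon_k$ are standard normal, independent of each other and of $(R,V,\Gamma^*)$. The parameter $\kappa\ge0$ measures heterogeneity of effects. Denote this law by $P$. For $R\equiv1$, it is an exchangeable MT-eQTL model. For $V\equiv1$, there is no tissue specificity: each pair is active in all tissues or in none.

The value of $\kappa$ and the joint law of $(R,V)$ do not depend on $K$. We assume throughout that
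$$
1\text{ lies in the support of }RV,\qquad \beta:=\mathbb E[VR(1-R)]>0 .
$$
Thus some SNPs are nearly perfect proxies for widely shared eQTL, and some proxies are imperfect.

### 2.3 The Population Fit

MT-eQTL is estimated from the product of the marginal likelihoods of the pairs. We study the population version of this criterion.

**Definition:** A *fit* is any $(\Sigma,p)$ maximizing $\mathbb E_P\log f(Z)$, or equivalently minimizing $\mathrm{KL}(P\|Q)$ between the laws of $Z$. The minimum is denoted by $D_K$.

**Lemma 2.1.** *A fit exists. Every fit satisfies $\mathbb E_P[f_\gamma/f]\le1$ for all $\gamma$, with equality if $p_\gamma>0$.*

In particular, $p$ is the average under $P$ of the fitted posterior distribution of $\Gamma$. All proofs are in the supplementary materials.

## 3 The Fitted Sharing Curve

### 3.1 A Fixed Number of Tissues

**Theorem 3.1.** *Let $V\equiv1$ and $\kappa=0$. For every $K\ge2$ and $\sigma>0$, every fit has $p_{\mathbf 0}+p_{\mathbf 1}<1$.*

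### 3.2 Many Tissues with Weak Effects

Suppose now that $K\to\infty$ and that $\sigma=\sigma_K$ satisfies
$$
\sqrt K\sigma\to\tau\in(0,\infty],\qquad K\sigma^4\to0. \tag{3}
$$
The case $\tau<\infty$ corresponds to dividing a fixed total amount of information among more and more tissues.

Let $N$ be an independent standard normal variable and put $Y_\infty=RVW+N/\tau$. Write $\Pi$ for conditional expectation given $Y_\infty$. Define
$$
d_{a,b}=RV\{aW^2+b-R(W^2+\kappa^2)\},\qquad J(a,b)=\tfrac14\,\mathbb E(\Pi d_{a,b})^2 .
$$
Finally, with $B=\Pi(RVW^2)$, define $\kappa_0>0$ by
$$
\kappa_0^2=\frac{\mathbb E[R(1-R)VW^2B]}{\mathbb E[R^2VB]} .
$$

**Theorem 3.2.** *Assume (3). The quadratic function $J$ has a unique minimizer $(a_*,b_*)$ on $\{a\ge1,\ b\ge0\}$. For every sequence of fits,*
$$
X\ \Rightarrow\ RV/a_*\qquad\text{and}\qquad \frac{D_K}{K\sigma^4}\to J(a_*,b_*).
$$
*Moreover $\kappa_0\ge\beta$, and $a_*=1$ whenever $\kappa\le\kappa_0$. In particular, if $V\equiv1$ and $\kappa\le\kappa_0$, the sharing curve converges to the distribution of $R$.*

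Consequently, any distribution on $[0,1]$ with 1 in its support and some mass in $(0,1)$ is the limiting sharing curve of data with no tissue specificity. A U-shape results when most SNPs are either weakly linked to the causal SNP or nearly perfect proxies for it.

To see the mechanism, compare an effect $r\sigma W$ in every tissue with an effect $\sigma W$ in a random fraction $r$ of the tissues. The two have the same average. Their variances across tissues differ by $O(\sigma^2)$, which is negligible against noise fluctuations of order $K^{-1/2}$. This gives one model that fits well. The main work is to rule out every other sharing curve, including those from models that treat the tissues asymmetrically. Part of that argument applies to any method of fitting.

**Proposition 3.3.** *Assume (3). For any sequence of models (1) whose total variation distance from $P$ tends to zero, every weak limit point of the sharing curve is the law of $cRV$ for some $c\in[0,1]$.*

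### 3.3 Testing for Tissue Specificity

The local false discovery rate (FDR) for the null hypothesis $\Gamma\in\{\mathbf 0,\mathbf 1\}$ is $\eta=(p_{\mathbf 0}f_{\mathbf 0}+p_{\mathbf 1}f_{\mathbf 1})/f$. The step-up procedure at level $q$ rejects a largest set of pairs on which $\eta$ averages at most $q$.

**Corollary 3.4.** *Assume (3), $V\equiv1$ and $\mathbb P(R=1)=0$. For every $q\in(0,1)$ there is $y>0$ such that, for every sequence of fits, the region $E=\{|\langle Z\rangle|>\sigma y\}$ satisfies*
$$
\lim P(E)>0,\qquad \limsup\mathbb E_P(\eta\mid E)<q .
$$

Thus, when averages over pairs obey a law of large numbers, the procedure declares a non-vanishing fraction of all pairs to be tissue specific at any nominal level. Every one of these discoveries is false.

### 3.4 Stronger Effects

The next result shows that the order $K^{-1/2}$ for $\sigma^2$ in (3) is sharp.

**Theorem 3.5.** *Let $V\equiv1$, $\kappa=0$ and $\mathbb E[\log(1/R);R>0]<\infty$. If $K\to\infty$ and $K\sigma^4\to\infty$, then every sequence of fits satisfies $X\Rightarrow\mathbb I(R>0)$.*

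This recovery of the true curve can be destroyed by any amount of heterogeneity.

**Theorem 3.6.** *Let $V\equiv1$, fix $\sigma>0$ and $\kappa>0$, and suppose that $\mathbb P(0<R<r)>0$ for all $r>0$. Then every sequence of fits satisfies*
$$
\liminf_{K\to\infty}\mathbb E_Q[X(1-X)]>0 .
$$

## 4 Conclusion

The sharing curve fitted by MT-eQTL confounds tissue sharing with LD. For many tissues with weak effects, it estimates the law of their product, up to a constant. The proofs apply equally to any other scale factor common to all tissues, such as one due to allele frequency. Adding a random scale factor with unrestricted law to (1) makes the model correct for (2). The law of $\mu$, and hence its pattern of zeros, is then identified by deconvolution.

Our results concern exact population maximizers with known, independent noise. The published GTEx analysis uses an approximate EM algorithm and estimates the noise correlations. It has $K=9$, and averaging the entries of its reported $\Sigma$ gives $\sigma^2\approx4.2$ and $\kappa^2\approx0.17$, outside the regime (3). We therefore do not claim that the GTEx curve is an artifact, only that a U-shaped fit does not by itself establish tissue specificity. The limiting curve for $K\sigma^4\asymp1$, and in the setting of Theorem 3.6, remains to be determined.

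# Supplementary Materials

## A Proof of Lemma 2.1

Take a maximizing sequence. Pass to a subsequence along which $p$ converges, each $\Sigma_{kk}$ converges in $[0,\infty]$, and the block of $\Sigma$ with finite diagonal limits converges. Pad the limiting block with zeros.

If $\gamma_k=1$, then $f_\gamma\le(1+\Sigma_{kk})^{-1/2}$. So components involving a divergent tissue vanish, and the limit of the mixture densities is at most the density of the padded model. As $f\le1$, Fatou's lemma shows that this model is a fit.

At a fit, $\mathbb E_P\log(1-t+tf_\gamma/f)\le0$ for $0<t<1$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb E_P[f_\gamma/f]\le1$ by monotone convergence. These expectations have $p$-average one, so equality holds on the support of $p$. ∎

## B Proof of Theorem 3.1

Let $\mathcal L=\prod_{i=1}^n(d/dt+\rho_i)$, with real $\rho_i$, act on smooth functions on $(0,\infty)$. We use three standard consequences of Rolle's theorem.

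(a) *If $\mathcal LF>0$ and $F$ vanishes at $t_1<\dots<t_n$, then $F$ has the sign of $\prod_i(t-t_i)$.* Indeed, $(e^{\rho_1t}F)'$ vanishes between consecutive $t_i$. By induction on $n$, the function $e^{\rho_1t}F$ is strictly monotone on each of the $n$ resulting intervals, with alternating directions, and increases on the last.

(b) *Elements of $\ker\mathcal L$ interpolate arbitrary values at $n$ points,* since a nonzero element has at most $n-1$ zeros.

(c) *Given $j<n$ points, some element of $\ker\mathcal L$ changes sign at those points and has no other zeros.* To see this, solve $\prod_{i\le j}(d/dt+\rho_i)G=e^{-\rho_{j+1}t}$, use (b) for the shorter operator to make $G$ vanish at the points, and apply (a).

Suppose that a fit has $p_{\mathbf 1}=\pi=1-p_{\mathbf 0}$. Let $\phi_s$ denote the $\mathcal N(0,s)$ density, and put $v=1+\mathbf 1^T\Sigma\mathbf 1/K$. The statistic $\sqrt K\langle Z\rangle$ has densities
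$$
g^*=\mathbb E\,\phi_{1+K\sigma^2R^2}\ \text{ under }P,\qquad g=(1-\pi)\phi_1+\pi\phi_v\ \text{ under }Q .
$$
Under $P$, the projection of $Z$ on $\mathbf 1^\perp$ is standard normal and independent of this statistic. Replacing $\Sigma$ by $(v-1)\mathbf 1\mathbf 1^T/K$ gives $Q$ the same property and leaves $g$ unchanged. By the chain rule for divergences, the result is still a fit, and we use it from now on.

We have $\pi>0$ and $v>1$, since the normal density with the variance of $g^*$ fits better than $\phi_1$. Let $F=g^*-g$. Lemma 2.1 and stationarity in $v$ give
$$
\int FG/g\,dy=0 \tag{4}
$$
for $G=\phi_v$ and $G=y^2\phi_v$, and also for $G=\phi_1$ if $\pi<1$.

Regard these as functions of $t=y^2$. They span the kernel of
$$
\mathcal L=\Big(\frac d{dt}+\frac1{2v}\Big)^2\Big(\frac d{dt}+\frac12\Big),
$$
where the last factor is omitted if $\pi=1$. Let $n$ be the order of $\mathcal L$. We have $\mathcal L\phi_s\ge0$ for $s\ge1$, with strict inequality if $s\notin\{1,v\}$. The support of $R$ has at least two positive points, so $\mathcal LF>0$.

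By (4) and (c), $F$ has at least $n$ zeros $t_1<\dots<t_n$. Fix $1<s<v$, and let $G\in\ker\mathcal L$ interpolate $\phi_s$ at these points. By (a), $F$ and $\phi_s-G$ have the same sign. Hence
$$
\int(g^*/g)\,\phi_s\,dy-1=\int F(\phi_s-G)/g\,dy>0 .
$$
For $\gamma\notin\{\mathbf 0,\mathbf 1\}$ and $s=1+(v-1)\langle\gamma\rangle^2$, the left side equals $\mathbb E_P[f_\gamma/f]-1$. This contradicts Lemma 2.1. ∎

## C Proof of Theorem 3.2

### C.1 Notation and Preliminary Facts

Put $h=\sqrt K\sigma^2$ and $Y=\langle Z\rangle/\sigma$. Under either $P$ or $Q$, let $\mu=Z-\epsilon$ and $m=\langle\mu\rangle/\sigma$. For a set $A$ of tissues, define
$$
H_A=\frac{\langle\mu^2\rangle_A-\langle\mu\rangle_A^2}{\sigma^2},\qquad
T_A=\frac{\sum_{k\in A}(Z_k-\langle Z\rangle_A)^2-(|A|-1)}{\sqrt{|A|}} .
$$
We omit the subscript when $A$ contains all tissues.

Under $Q$, write $\alpha_k=\sigma u_k^T\zeta$, with deterministic $u_k\in\mathbb R^K$ and $\zeta\sim\mathcal N_K(0,I)$. Put $\nu=\langle\Gamma|u|^2\rangle$. Then, for all $\delta>0$,
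$$
m^2\le X(m^2+H),\qquad Q(m^2+H<\delta\nu)\le\sqrt{e\delta}. \tag{5}
$$
The first inequality is Cauchy–Schwarz. For the second, given $\Gamma$, the variable $m^2+H$ is a sum of independent $\chi_1^2$ variables with non-negative weights totaling $\nu$. Its Laplace transform at $t$ is at most $(1+2t\nu)^{-1/2}$. Apply Markov's inequality with $t=1/(2\delta\nu)$.

Next consider $J$. The variables $B$ and $\Pi(RV)$ are linearly independent. Indeed, they have the same positive mean, whereas
$$
\mathbb E[(B-\Pi(RV))Y_\infty^2]=2\,\mathbb E(RV)^3>0 .
$$
Thus $J$ has positive definite Hessian and a unique constrained minimizer. Writing $J_*=J(a_*,b_*)$, there is $\omega>0$ such that
$$
J(a,b)\ge J_*+\omega(a-a_*)^2\qquad(a\ge1,\ b\ge0). \tag{6}
$$
On the same region,
$$
2\,\partial_aJ=\mathbb E[d_{a,b}B]\ge\mathbb E[d_{1,0}B]+(a-1)\,\mathbb EB^2 .
$$
If $\kappa\le\kappa_0$, then $\mathbb E[d_{1,0}B]\ge0$, and so $a_*=1$.

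Finally, $B\ge\Pi(R(1-R)VW^2)\ge0$, so the numerator of $\kappa_0^2$ is at least $\beta^2$. Its denominator is at most $\mathbb EB\le1$. Hence $\kappa_0\ge\beta$.

For the rest of Section C we assume (3), so that $h\to0$.

### C.2 An Upper Bound on the Divergence

Let $U=(R,V,W)$, and let $P^0$ be the law under which $Z=\sigma RVW\mathbf 1+\epsilon$.

**Lemma C.1.** *The total variation distance between the laws of $(U,Z)$ under $P$ and $P^0$ tends to zero. Moreover, $\limsup D_K/h^2\le J_*$.*

*Proof.* For $a\ge1$ and $b\ge0$, let $Q^{a,b}$ be the model (1) in which $\alpha_k=\sigma(aW+\sqrt{ab}\,\xi_k)$ and, given $(R,V)$, the $\Gamma_k$ are independent Bernoulli$(RV/a)$.

Under each of $P$, $P^0$ and $Q^{a,b}$, the coordinates of $Z$ are i.i.d. given $U$. They have the form $\sigma I_k(y_1+y_2\xi_k)+\epsilon_k$ with $I_k\sim$ Bernoulli$(x)$, where $(x,y_1,y_2)$ is respectively
$$
(V,\ RW,\ \kappa R),\qquad(1,\ RVW,\ 0),\qquad(RV/a,\ aW,\ \sqrt{ab}).
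$$
The log ratio of the conditional density to $\phi_1$ is $\log(1-x+xe^\ell)$, where
$$
\ell=\frac{z^2}2-\frac{(z-\sigma y_1)^2}{2(1+\sigma^2y_2^2)}-\frac12\log(1+\sigma^2y_2^2).
$$
The first three derivatives of $\ell\mapsto\log(1-x+xe^\ell)$ are bounded uniformly in $x$. Taylor expansion in $\sigma$ therefore gives
$$
\sigma M_1z+\tfrac12\sigma^2\{M_2(z^2-1)-M_1^2z^2\},\qquad M_1=xy_1,\quad M_2=x(y_1^2+y_2^2),
$$
with error at most $\sigma^3$ times a fixed polynomial in $|z|+|W|$. In all three cases $M_1=RVW$.

Let $Q'$ be $P^0$ or $Q^{a,b}$. Let $d$ be its value of $M_2$ minus that of $P$; for $Q^{a,b}$ this is $d_{a,b}$. Let $G=\sum_kG_k$ be the log likelihood ratio of $Q'$ to $P$ given $U$. Under either law,
$$
G_k=\tfrac12\sigma^2d\,(\epsilon_k^2-1)+O(\sigma^3)
$$
in every conditional $L^j$ norm, with constants polynomial in $|W|$.

Expectations below are under $P$. We have $\mathbb E(e^{G_k}\mid U)=1$ and $|e^t-1-t-t^2/2|\le|t|^3(1+e^t)$. It follows that $-\mathbb E(G_k\mid U)=\sigma^4d^2/4+O(\sigma^5)$. Also, $T-K^{-1/2}\sum_k(\epsilon_k^2-1)\to0$ in every $L^j$. Summing conditionally independent terms gives
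$$
-\mathbb EG=\tfrac14h^2\,\mathbb Ed^2+o(h^2),\qquad G=\tfrac12h\,d\,T+o(h)\ \text{ in }L^4,
$$
and $\mathbb EG^2=\tfrac12h^2\,\mathbb Ed^2+o(h^2)$. Taking $Q'=P^0$, the first claim follows from Pinsker's inequality.

Now take $Q'=Q^{a,b}$. Any centered variable $L$ with finite third moment satisfies
$$
\log\mathbb Ee^L\ge\tfrac12\mathbb EL^2-\mathbb E|L|^3 .
$$
To verify this, put $t=(\tfrac12\mathbb EL^2-\tfrac16\mathbb E|L|^3)_+$, and use $\mathbb Ee^L\ge1+t$ and $\log(1+t)\ge t-t^{3/2}$. Applying the inequality conditionally on $Z$,
$$
\begin{aligned}
\mathrm{KL}(P\|Q^{a,b})&=-\mathbb E\log\mathbb E(e^G\mid Z)\\
&\le-\mathbb EG-\tfrac12\mathbb EG^2+\tfrac12\mathbb E[\mathbb E(G\mid Z)^2]+8\,\mathbb E|G|^3\\
&=\tfrac18h^2\,\mathbb E[T^2\,\mathbb E(d\mid Z)^2]+o(h^2).
\end{aligned}
$$

The last expectation changes by $o(1)$ when $P$ is replaced by $P^0$. For bounded $d$ and $T$ this follows from the total variation convergence of the joint laws. Truncation extends it to our case, as both variables have bounded eighth moments under both laws.

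Under $P^0$, we have $\mathbb E(d\mid Z)=\mathbb E(d\mid Y)$, the statistic $T$ is independent of $Y$, and $\mathbb ET^2\le2$. Furthermore,
$$
\limsup\mathbb E[\mathbb E(d\mid Y)^2]\le\mathbb E(\Pi d)^2 .
$$
For $\tau<\infty$ this follows from total variation convergence of $(U,Y)$. For $\tau=\infty$ it follows from Jensen's inequality, because $Y$ is $Y_\infty$ plus independent noise. Hence $\limsup D_K/h^2\le J(a,b)$. ∎

### C.3 Structure of Models That Fit

Put $s=\langle\Gamma u\rangle\in\mathbb R^K$ and $S=|s|$, so that $m=s^T\zeta$. Primes denote an independent copy of $\Gamma$ and the quantities derived from it. We write $\approx$ when a difference tends to zero in probability.

**Lemma C.2.** *Suppose that the total variation distance between $P$ and $Q$ tends to zero. Then $S\Rightarrow RV$. For any deterministic sequence of weights $w\in[0,1]^K$,*

1. $\langle w\Gamma u\rangle\approx\langle w\rangle s$;
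2. $\langle w\Gamma'\rangle s\approx\langle w\Gamma\rangle s'$;
3. $\langle w\Gamma\rangle\approx c_wS$, *where* $c_w:=\mathbb E\langle w\Gamma\rangle/\mathbb E(RV)\le\langle w\rangle+o(1)$.

*Proof.* By Lemma C.1, the total variation distance $\delta_K$ between $Q$ and $P^0$ tends to zero. Comparing the characteristic functions of $Y$ gives
$$
\mathbb Ee^{-t^2S^2/2}\to\mathbb Ee^{-t^2(RV)^2/2}
$$
for every $t$, since the common factor $e^{-t^2/(2K\sigma^2)}$ is bounded away from zero. Hence $S\Rightarrow RV$.

The vector $v=(w-\langle w\rangle\mathbf 1)/\sqrt K$ is orthogonal to $\mathbf 1$ and has norm at most one. Comparing $\mathbb E\cos(v^TZ)$ under $Q$ and $P^0$ gives
$$
\mathbb E\Big[1-\exp\big(-\tfrac12K\sigma^2\,|\langle w\Gamma u\rangle-\langle w\rangle s|^2\big)\Big]\le2\sqrt e\,\delta_K .
$$
This proves Part 1, uniformly in $w$.

By uniformity, Part 1 applies with the independent random weights $w\Gamma'$. Thus $\langle w\Gamma\Gamma'u\rangle\approx\langle w\Gamma'\rangle s$. The left side is symmetric in $\Gamma$ and $\Gamma'$, which proves Part 2.

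Take norms in Part 2. Replace $S,S'$ by $S\wedge1,S'\wedge1$, which is permitted as $S\Rightarrow RV$, and integrate over $\Gamma'$. This gives $\langle w\Gamma\rangle\approx c_wS$. The bound on $c_w$ follows from $\langle w\Gamma\rangle\le\langle w\rangle$, since 1 is in the support of $RV$. ∎

Part 3 with $w=\mathbf 1$ proves Proposition 3.3. For Theorem 3.2, we must identify the limit of $c_{\mathbf 1}$.

### C.4 A Lower Bound on the Divergence

Put $H^*=R^2V(W^2+\kappa^2)-(RVW)^2$. Under $P$, we have $H_A\to H^*$ in $L^2$ whenever $|A|\to\infty$.

**Lemma C.3.** *Consider any sequence of fits.*

1. *The variable $H$ is tight under $Q$.*
2. *Let $A_1,\dots,A_r$ be disjoint sets with $|A_j|/K\to\lambda_j>0$, on which $|u_k|$ is uniformly bounded. For bounded continuous $g_j$,*
$$
\liminf\frac{D_K}{h^2}\ge\liminf\sum_j\lambda_j\Big\{\mathbb E_Q[g_j(Y)H_{A_j}]-\mathbb E[g_j(Y_\infty)H^*]-\mathbb E\,g_j(Y_\infty)^2\Big\}.
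$$

*Proof.* We begin without the bound on $|u_k|$. Let $n_j=|A_j|$ and $\vartheta(t)=M\tanh(t/M)$. Put $\vartheta_1=\mathbb E\vartheta'(\sqrt2N)$ and $\vartheta_2=\operatorname{Var}\vartheta(\sqrt2N)$.

Given $\mu$, the statistics $Y,T_{A_1},\dots,T_{A_r}$ are independent. The sum of squares in $T_{A_j}$ is noncentral chi-squared, with law $\chi^2_{n_j-1}(n_j\sigma^2H_{A_j})$. Let $e_j(x)$ be the resulting mean of $\vartheta(T_{A_j})$ when $H_{A_j}=x$, and put
$$
\psi_j(x)=\frac{e_j(x)-e_j(0)}{\sqrt{n_j}\,\sigma^2}.
$$
The identity $\frac d{d\lambda}\mathbb EF(\chi_n^2(\lambda))=\mathbb EF'(\chi^2_{n+2}(\lambda))$ shows that $0\le\psi_j'\le1$. With the central limit theorem, it also shows that $\psi_j(x)\to\vartheta_1x$ uniformly on bounded sets.

Define
$$
F=\sum_j\sqrt{n_j}\,\sigma^2g_j(Y)\{\vartheta(T_{A_j})-e_j(0)\}.
$$
This function is uniformly $O(h)$. The variational inequality for the divergence gives
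$$
D_K\ge\mathbb E_P\log(1-F)-\log\mathbb E_Q(1-F)\ge\mathbb E_QF-\mathbb E_PF-\tfrac12\mathbb E_PF^2-O(h^3).
$$
Up to $o(h^2)$, we may compute $\mathbb E_PF^2$ under $P^0$, where the cross terms vanish. Therefore
$$
\frac{D_K}{h^2}\ge\sum_j\frac{n_j}K\Big\{\mathbb E_Q[g_j(Y)\psi_j(H_{A_j})]-\vartheta_1\mathbb E[g_j(Y_\infty)H^*]-\frac{\vartheta_2}2\,\mathbb E\,g_j(Y_\infty)^2\Big\}-o(1).
$$

For Part 1, take one set containing all tissues, and $g_1=1$. Lemma C.1 gives $\mathbb E_Q\psi_1(H)=O(1)$. Hence $\limsup Q(H>x)\le C/x$ for a constant $C$ and all $x>0$.

In Part 2, the $H_{A_j}$ have bounded second moments, so $\psi_j(H_{A_j})$ may be replaced by $\vartheta_1H_{A_j}$. Now let $M\to\infty$, so that $\vartheta_1\to1$ and $\vartheta_2\to2$. ∎

### C.5 Proof of Theorem 3.2

Since $D_K\to0$, Lemma C.2 applies. Pass to any subsequence along which $c_{\mathbf 1}\to c$ and $D_K/h^2\to D$. It suffices to show that $c=1/a_*$ and $D=J_*$.

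*Step 1: a common direction.* We have $m\Rightarrow RVW$, and $H$ is tight. By (5), $X$ cannot tend to zero in probability, so $c>0$.

Consequently $Q(X'\ge\delta)$ is bounded away from zero for some $\delta>0$. By Part 2 of Lemma C.2 and Fubini's theorem, there are deterministic values of $\Gamma'$ with $X'\ge\delta$ for which $X's\approx Xs'$. So $s$ is within $o_P(1)$ of a deterministic ray. That is, $s\approx S\mathbf e$ for deterministic unit vectors $\mathbf e$.

Put $\widetilde W=\mathbf e^T\zeta$ and $\widetilde N=\sqrt K\langle\epsilon\rangle$. These are standard normal and independent of each other and of $\Gamma$. Hence
$$
(S,\widetilde W,\widetilde N)\Rightarrow(RV,W,N),\qquad Y\approx S\widetilde W+\widetilde N/\tau. \tag{7}
$$

*Step 2: few tissues have large variance.* By (5) and the tightness of $m^2+H$, the variable $\nu$ is tight. Fix $L\ge1$, and let $w_k=\mathbb I(|u_k|>L)$. Part 1 of Lemma C.2 gives
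$$
\nu\ge L\,|\langle w\Gamma u\rangle|\approx L\langle w\rangle S .
$$
As $Q(S>1/2)$ is bounded away from zero, $\limsup\langle w\rangle\le C/L$, with $C$ independent of $L$.

*Step 3: nearly homogeneous classes.* Put $l_k=u_k^T\mathbf e$. Divide the tissues with $|u_k|\le L$ into a fixed finite number of classes, on each of which $l_k$ varies by at most $1/L$. Along a further subsequence, each class $A$ has a limiting proportion $\lambda_A$. Discard the classes with $\lambda_A=0$. Then $\sum_A\lambda_A\ge1-C/L$.

By Lemma C.2, along a further subsequence there are non-negative constants $a_A,b_A,c_A$, with $c_A\le1$, such that
$$
\langle\Gamma\rangle_A\approx c_AS,\quad
\langle\Gamma l\rangle_A\approx S,\quad
\langle\Gamma l^2\rangle_A\approx a_AS,\quad
\langle\Gamma(|u|^2-l^2)\rangle_A\approx b_AS .
$$
Since $0\le\langle\Gamma\rangle_A\langle\Gamma l^2\rangle_A-\langle\Gamma l\rangle_A^2\le L^{-2}$ and 1 is in the support of $RV$, we obtain
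$$
1\le a_Ac_A\le1+L^{-2}. \tag{8}
$$
In particular $a_A\ge1$.

*Step 4: the cost of each class.* Part 1 of Lemma C.2 gives $\langle\mu\rangle_A/\sigma\approx S\widetilde W$. Also,
$$
\mathbb E_Q\big(\langle\mu^2\rangle_A/\sigma^2\mid\Gamma,\widetilde W,\widetilde N\big)=\langle\Gamma l^2\rangle_A\widetilde W^2+\langle\Gamma(|u|^2-l^2)\rangle_A .
$$
The second moment of $\langle\mu^2\rangle_A/\sigma^2$ is at most $3L^4$. By (7) and uniform integrability, every bounded continuous $g$ satisfies
$$
\mathbb E_Q[g(Y)H_A]\to\mathbb E\big[g(Y_\infty)\{RV(a_AW^2+b_A)-(RVW)^2\}\big]=\mathbb E[g(Y_\infty)(d_{a_A,b_A}+H^*)].
$$
In Lemma C.3, let the function for class $A$ approach $\frac12\Pi d_{a_A,b_A}$ in $L^2$. Together with Lemma C.1 and (6), this yields
$$
J_*\ge D\ge\sum_A\lambda_AJ(a_A,b_A)\ge(1-C/L)J_*+\omega\sum_A\lambda_A(a_A-a_*)^2 . \tag{9}
$$

By (8), $|c_A-1/a_*|\le L^{-2}+|a_A-a_*|$. Part 3 of Lemma C.2, applied to the omitted tissues, gives $0\le c-\sum_A\lambda_Ac_A\le C/L$. Hence (9) and Cauchy–Schwarz imply $|c-1/a_*|=O(L^{-1/2})$. Letting $L\to\infty$ proves that $c=1/a_*$ and $D=J_*$. ∎

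### C.6 Proof of Corollary 3.4

We have $X\approx S/a_*$, so $(X,Y)\Rightarrow(R/a_*,Y_\infty)$ under $Q$. As $D_K\to0$, expectations of bounded functions of $Z$ under $P$ and $Q$ differ by $o(1)$. Thus $P(E)\to\mathbb P(|Y_\infty|>y)>0$. The portmanteau theorem gives
$$
\limsup\mathbb E_P[\eta;E]=\limsup Q(X\in\{0,1\},\ |Y|>y)\le\mathbb P(R=0,\ |Y_\infty|\ge y).
$$
Given $R$, the variable $Y_\infty$ is centered normal with variance $R^2+\tau^{-2}$. So the right side is $o(\mathbb P(|Y_\infty|>y))$ as $y\to\infty$. ∎

## D Proof of Theorem 3.5

Consider the model with $\Sigma=\sigma^2\mathbf 1\mathbf 1^T$ and $p_{\mathbf 0}=\mathbb P(R=0)=1-p_{\mathbf 1}$. Convexity of the divergence gives
$$
D_K\le\tfrac12\,\mathbb E\Big[\log\frac{1+K\sigma^2}{1+K\sigma^2R^2};\ R>0\Big]\le\mathbb E[\log(1/R);\ R>0]<\infty .
$$
Define $\widetilde P$ by drawing $(R,W,Z)$ from $P$, and then $(\Gamma,\alpha)$ from the fitted posterior given $Z$. The quantities $m,H,\nu$ of Section C.1 now refer to this $(\Gamma,\alpha)$. By Lemma 2.1, $\Gamma$ has law $p$ under $\widetilde P$.

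The divergence between the laws of $(\Gamma,\alpha,Z)$ under $\widetilde P$ and $Q$ is $D_K$. So every event $E$ determined by these variables satisfies
$$
\widetilde P(E)\le\frac{D_K+\log2}{\log(1/Q(E))}. \tag{10}
$$

Under $Q$, given $H$, the statistic $T$ has mean $hH$ and variance at most $2+4hH/\sqrt K$. Since $h\to\infty$, we have $Q(H>\delta,\ T\le M)\to0$ for all $\delta,M>0$. Under $P$, the statistic $T$ is tight. By (10), $H\to0$ in $\widetilde P$-probability.

Similarly, $Y\approx m$ under $Q$ and $Y\approx RW$ under $P$, so $m\approx RW$ under $\widetilde P$. The first inequality in (5) now gives $X\to1$ in $\widetilde P$-probability on $\{R>0\}$.

On $\{R=0\}$ we have $m^2+H\to0$. The second inequality in (5), with (10), implies $\nu\,\mathbb I(R=0)\to0$. Choose $\delta_K\downarrow0$ so slowly that $\nu\,\mathbb I(R=0)/\delta_K\to0$, and put $w_k=\mathbb I(|u_k|^2\le\delta_K)$.

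The variable $\langle w\mu^2\rangle/\sigma^2$ has $Q$-mean at most $\delta_K$, so it also tends to zero under $\widetilde P$. Since
$$
\langle w\rangle m^2\le2H+2\langle w\mu^2\rangle/\sigma^2
$$
and $m\Rightarrow RW$, it follows that $\langle w\rangle\to0$. Therefore $X\le\langle w\rangle+\nu/\delta_K\to0$ on $\{R=0\}$. ∎

## E Proof of Theorem 3.6

Suppose that $\mathbb E_Q[X(1-X)]\to0$ along a subsequence. Then, for some $\delta_K\to0$, the set $\mathcal G$ of configurations within Hamming distance $\delta_KK$ of $\mathbf 0$ or $\mathbf 1$ has $p(\mathcal G)\to1$. Its cardinality is $e^{o(K)}$. By Lemma 2.1, its posterior probability tends to one in $P$-probability. Hence $f(Z)\le2\max_{\gamma\in\mathcal G}f_\gamma(Z)$ with probability tending to one.

Put $\Omega_\gamma=C_\gamma^{-1}\preceq I$. Pass to a subsequence along which $\operatorname{tr}\Omega_{\mathbf 1}/K\to\rho\in[0,1]$. Given $(R,W)$, the $Z_k$ are independent $\mathcal N(t,v)$, with $t=\sigma RW$ and $v=1+\sigma^2\kappa^2R^2$. Gaussian concentration for $|\Omega_\gamma^{1/2}Z|$ and a union bound give
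$$
Z^T\Omega_\gamma Z=v\operatorname{tr}\Omega_\gamma+t^2\,\mathbf 1^T\Omega_\gamma\mathbf 1+o_P(K)\qquad\text{uniformly on }\mathcal G .
$$

For $\gamma$ near $\mathbf 0$, the matrix $\Omega_\gamma$ is the identity outside a block of size $o(K)$, and $\det\Omega_\gamma\le1$. For $\gamma$ near $\mathbf 1$, the difference $\Omega_\gamma-\Omega_{\mathbf 1}$ has rank $o(K)$ and norm at most one, so $\operatorname{tr}\Omega_\gamma/K\to\rho$. Also $\log\det\Omega_\gamma\le K\log(\operatorname{tr}\Omega_\gamma/K)$. Since $-\log f\ge0$, Fatou's lemma yields
$$
\liminf\big(-K^{-1}\mathbb E_P\log f\big)\ge\mathbb E\min(L_0,L_1), \tag{11}
$$
where
$$
L_0=\tfrac12(\log2\pi+v+t^2),\qquad L_1=\tfrac12(\log2\pi+v\rho-\log\rho),
$$
with $L_1=\infty$ if $\rho=0$.

We construct a better model. Let $v_1=1/\rho$, or $v_1=1$ if $\rho=0$. Take $\Sigma=\mathbf 1\mathbf 1^T+(v_1-1)I$. Let $p$ be a mixture of i.i.d. Bernoulli$(x)$ laws, with a fixed positive weight on every rational $x\in[0,1]$. Denote the resulting density by $\tilde f$, and define
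$$
L(x,y)=-\int\phi_v(z-t)\log\{(1-x)\phi_1(z)+x\,\phi_{v_1}(z-y)\}\,dz .
$$
Restrict the mixture to one value of $x$, and the common Gaussian factor to a short interval about $y$. Applying Jensen's inequality and then shrinking the interval gives
$$
\limsup\big(-K^{-1}\mathbb E_P(\log\tilde f\mid R,W)\big)\le L(x,y).
$$
The term $x=0$ supplies the integrable upper bound $L_0+O(1/K)$. Therefore
$$
\limsup\big(-K^{-1}\mathbb E_P\log\tilde f\big)\le\mathbb E\inf_{x,y}L(x,y). \tag{12}
$$

We have $\inf L\le\min(L_0,L_1)$, because $L(0,y)=L_0$ and, if $\rho>0$, $L(1,t)=L_1$. It remains to show that the inequality is strict with positive probability.

Choose $r>0$ in the support of $R$ so small that $L_0\le L_1$ at $(R,W)=(r,0)$. This is possible because $1-\rho+\log\rho<0$ for $\rho<1$, while $L_0=L_1$ at such points for $\rho=1$.

The function $\phi_{v_1}(z-1)/\phi_1(z)$ is strictly convex and has mean one under $\mathcal N(0,1)$. Its mean under $\mathcal N(0,v)$ with $v>1$ therefore exceeds one. Hence $L(x,1)<L_0$ at $(r,0)$ for small $x>0$. By continuity, $L(x,1)<\min(L_0,L_1)$ on a neighborhood of $(r,0)$, which has positive probability. Now (11) and (12) contradict the optimality of $f$. ∎
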